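# Relevance versus Diversity in Online Matching: Tight Ratios for Two Large-Market Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Submodular Bipartite Matching (OSBM), vertices drawn i.i.d. from a known distribution are matched on arrival so as to maximize a monotone submodular function of the matched edges. Dickerson, Sankararaman, Srinivasan and Xu obtained the ratio $(1-1/\mathrm e)^2\approx0.399$, losing one factor offline and one online. We ask whether the two losses can be merged into one. In general they cannot: no algorithm, whatever its running time, beats
$$\rho^*=1-\mathrm e^{-\tau^*}\approx0.5939,\qquad\text{where }\tau^*>0\text{ solves }\tau^2/2=\mathrm e^{-\tau}.$$

We then find the optimal ratio in two large-market regimes. The objective is a sum of edge weights (relevance) and a submodular term that sees items through their genres (diversity).

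1. If all genres are large and all items have a common capacity $b\ge2$, the optimal ratio is $1-1/\mathrm e$.
2. Suppose capacities are one, each online type contributes to only one of the two terms, and each edge of a diversity type has a frequent type or a large genre. Then the optimal ratio is $\rho^*$.

With unit capacities and large genres, but no such division of the types, we obtain $0.581$. The algorithms run in polynomial time, and their ratios hold in the limit of large horizon and market size. The optimal ratio for unrestricted OSBM remains open.

## 1 Introduction

A platform that assigns items to arriving users wants each assignment to be relevant and the whole collection to be diverse. Dickerson et al. (2019) modeled this as OSBM. Their algorithm first solves a submodular relaxation, losing a factor $1-1/\mathrm e$. It then rounds the solution online, losing the same factor again. They showed that the second factor is tight for their rounding, which leaves open what the problem itself allows.

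**Main model.** We have a bipartite graph $(U,V,E)$ and $T$ rounds. In each round, independently, type $v\in V$ arrives with known probability $p_v>0$, where $\sum_vp_v\le1$. Its rate is $r_v=Tp_v$. An arrival must at once be rejected or matched to a free neighbor. We call the vertices of $U$ *units*. Each unit can be matched once.

The units are partitioned into *genres*, and the neighborhood of each type is a union of genres. A matching $M$ has value
$$f(M)=w(M)+g(M).$$
Here $w$ is a sum of nonnegative edge weights. The function $g$ is monotone and submodular, and depends only on how many units of each genre go to each type. An instance has *capacity* $b$ if its units are grouped into *items*, each made of $b$ units with the same genre and the same weights.

**Question 1.** *What is the best competitive ratio for OSBM? In particular, when is a single factor of $1-1/\mathrm e$ enough?*

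We study two regimes, each with a size parameter $L$.

- An instance is **$L$-large** if every genre has at least $L$ items.
- An instance is **$L$-split** if $V$ can be divided into relevance types $V_R$ and diversity types $V_D$ as follows. The function $g$ ignores $V_R$, and $w$ vanishes on the edges of $V_D$. For every edge $(u,v)$ with $v\in V_D$, either $r_v\ge L$ or the genre of $u$ has at least $L$ units.

Weights on $V_D$ that are constant within genres can be counted as part of $g$.

**Related model.** Agrawal and Devanur (2015) treat concave objectives when each decision uses a small part of every resource. In both of our regimes, a single decision can use up an item that a later user values far above all others.

*Special cases.* With singleton genres and $w=0$, the main model is exactly OSBM. Both regimes contain edge-weighted online stochastic matching with arbitrary rates, after adding edges and items of weight zero.

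**Applications.** In movie recommendation, predicted ratings depend on the individual title, while diversity is measured through genres shared by many titles. Large instances idealize this situation. Split instances describe a platform with regular users, whose histories should be diverse, and one-time visitors, for whom only relevance matters.

**Arrival assumption.** We use known i.i.d. arrivals throughout. We need neither $r_v\le1$ nor $|U|=o(\sqrt T)$, although our main upper bound holds under both restrictions.

**Our contributions.** The table gives the ratios as $L,T\to\infty$. The algorithms run in polynomial time, and the upper bounds hold against unlimited computation.

| Instances | Algorithm | Upper bound |
|---|---|---|
| Large, capacity $b\ge2$ | $1-1/\mathrm e$ | $1-1/\mathrm e$ |
| Split, capacity $1$ | $\rho^*\approx0.5939$ | $\rho^*$ |
| Large, capacity $1$ | $0.581$ | $\rho^*$ |
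| Unrestricted | $0.468$ | $\rho^*$ |

So with large genres, one factor of $1-1/\mathrm e$ is enough exactly when the capacity is at least two. For split instances we also find an arc of the exact trade-off between the two terms. The value $0.468$ follows from standard ideas and is listed for reference.

**Related work.** We know of no published improvement on $(1-1/\mathrm e)^2$ for OSBM, and of no published upper bound below $1-1/\mathrm e$. That bound is computational and comes from maximum coverage (Feige 1998; Kapralov, Post and Vondrák 2013).

For linear objectives, sampling edges from a linear program gives $1-1/\mathrm e$ (Haeupler, Mirrokni and Zadimoghaddam 2011), and Yan (2024) beat this for arbitrary rates. Huang, Shu and Yan (2022) proved an upper bound of $0.703$ using rare types of large weight, a device we borrow. Our coverage instance is close to the latent-group construction of Abdi et al. (2026), who adapt one of Udwani and Wajc. For random-order arrivals, see Kesselheim and Tönnis (2017) and Klimm and Knaack (2026).

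## 2 Preliminaries

We evaluate $g$ on multisets of edges through their counts of (genre, type) pairs. Write $g(e\mid A)=g(A+e)-g(A)$. Then $g(\emptyset)=0$ and
$$g(e\mid A)\ge g(e\mid B)\ge0\qquad\text{whenever }A\subseteq B.$$
The set function extends to multisets in this way if each count is truncated at the size of its genre. We have a value oracle for $g$, and we sample real numbers exactly.

**Definition 1 (Poisson extension).** For $z\in\mathbb R_+^E$, let $\Pi(z)$ contain independent $\mathrm{Poisson}(z_e)$ numbers of copies of the edges $e$. Put $G(z)=\mathbb E\,g(\Pi(z))$.

We have $\partial_eG(z)=\mathbb E\,g(e\mid\Pi(z))$.

An *offline matching* $O$ is any matching chosen with knowledge of all $T$ rounds. Let $\mathrm{OPT}=\max_O\mathbb Ef(O)$.

**Definition 2 (Competitive ratio).** An algorithm with output $M$ is *$(\alpha,\beta)$-competitive with error $\eta$* if, for every offline matching $O$,
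$$\mathbb Ef(M)\ge\alpha\,\mathbb Ew(O)+\beta\,\mathbb Eg(O)-\eta\,\mathrm{OPT}.$$
Its competitive ratio $\mathbb Ef(M)/\mathrm{OPT}$ is then at least $\min(\alpha,\beta)-\eta$.

We describe our algorithms in *Poisson time*, where each type $v$ arrives as an independent Poisson process of rate $r_v$ on $[0,1]$ (cf. Huang and Shu 2021). By Lemma 7, returning to $T$ rounds costs at most $\mathrm{OPT}/\sqrt T$.

We also use the inequality of Harris (1960): two bounded nonincreasing functions of independent real random variables have nonnegative covariance.

## 3 Challenges and Main Techniques

**Offline phase.** Suppose the online phase serves a fraction $\tau$ of a fractional solution. If we optimize for $\tau$ in advance, the diversity guarantee is $1-\mathrm e^{-\tau}$. This step uses known ideas:

- continuous greedy (Calinescu et al. 2011), stopped early (Feldman, Naor and Schwartz 2011);
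- comparison with a random optimum (Adamczyk, Sviridenko and Ward 2016);
- separate treatment of the linear term (Sviridenko, Vondrák and Ward 2017; Feldman 2021).

**Online phase.** Diversity needs $\tau$ close to one, while relevance needs units to stay free.

**Example 1.** There are $n$ units, and diversity types arrive at total rate $n$. Each unit also has a rare and valuable user of its own. To make $\tau n$ diversity matches, an algorithm must start by time $1-\tau$. On average, a rare user then finds its unit free with probability at most $1-\tau^2/2$. Equating this with $1-\mathrm e^{-\tau}$ gives $\tau^*\approx0.9012$.

The rounding of Dickerson et al. can serve as little as a fraction $1-1/\mathrm e$. To serve more, we must redirect arrivals according to which units are free. This correlates the matched edges, so bounds on their individual probabilities no longer control $g$.

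Our first algorithm redirects only inside a genre, which $g$ cannot detect. Our second may redirect across genres. It keeps the units independent by discarding some of them, and it gives the diversity types access only to a pool sampled in advance. Because of this pool, the remaining correlation has the sign needed for Harris's inequality, as in monotone contention resolution (Bansal et al. 2012; Chekuri, Vondrák and Zenklusen 2014).

## 4 Offline Phase

Let
$$P=\Big\{x\in\mathbb R_+^E:\ \sum_ux_{uv}\le r_v\ \ \forall v,\quad\sum_vx_{uv}\le1\ \ \forall u\Big\}.$$
The edge probabilities of every offline matching lie in $P$.

**Lemma 1.** *Let $\alpha,\tau,\epsilon\in(0,1]$. In polynomial time we can find $x\in P$ such that, with probability at least $1-\epsilon$, every offline matching $O$ satisfies*
$$\alpha\,w\cdot x+G(\tau x)\ge\alpha\,\mathbb Ew(O)+(1-\mathrm e^{-\tau})\,\mathbb Eg(O)-\epsilon\,\mathrm{OPT}.$$

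## 5 Online Algorithms

In this section the error is $\eta=O(\epsilon+L^{-1/3}+T^{-1/2})$, with an absolute implied constant. Running times are polynomial in the size of the graph, $T$ and $1/\epsilon$.

**A substitution-based algorithm.** If $b=1$, each unit is a *bundle*. If $b\ge2$, divide each item into bundles of two units and at most one bundle of three. A *shelf* consists of all bundles of one size in one genre. In an $L$-large instance, every nonempty shelf has at least $L$ bundles.

> **Algorithm 1: SUB$(t_0)$**
>
> **Offline Phase.** Compute $x$ by Lemma 1, with $\tau=2-t_0-\mathrm e^{-t_0}$ and $\alpha$ the relevance ratio stated below.
>
> **Online Phase.**
> 1. An arrival $v$ proposes to $u$ with probability $x_{uv}/r_v$. Each unit $u$ also receives dummy proposals at rate $1-\sum_vx_{uv}$. Units taken by dummies are discarded.
> 2. A proposal to $u$ takes a free unit in the bundle of $u$, if there is one.
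> 3. Otherwise, if the time is at least $t_0$ and the shelf has a free unit, the proposal takes a unit from a fullest bundle of that shelf. Ties are broken uniformly at random.

**Theorem 1.** *On $L$-large instances of capacity $b\ge2$, SUB$(0)$ is $(21/32,\ 1-1/\mathrm e)$-competitive with error $\eta$. Its ratio is therefore at least $1-1/\mathrm e-\eta$.*

**Theorem 2.** *Let $t_0\in[0,1]$. On $L$-large instances of capacity one, SUB$(t_0)$ is $(\alpha,\ 1-\mathrm e^{-\tau})$-competitive with error $\eta$, where*
$$\alpha=1-t_0\mathrm e^{-t_0}-(1-t_0)^2/2,\qquad\tau=2-t_0-\mathrm e^{-t_0}.$$
*For $t_0=1$, this holds on all instances and the error has no term in $L$.*

Taking $t_0=0.55$ makes both ratios exceed $0.581$. Taking $t_0=0$ gives $(1/2,\ 1-1/\mathrm e)$. Taking $t_0=1$ gives ratio $0.468$ for unrestricted OSBM.

**A pool-based algorithm.** Now let the instance be $L$-split. Fix $\tau\in[0.9,1]$, and put $s=1-\tau$ and $\delta=L^{-1/3}$. Compute $x$ by Lemma 1 with $\alpha=1-\tau^2/2$, and multiply its entries on $V_R$ by $1-\delta$.

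For a unit $u$ in genre $\gamma$ and a type $v\in V_D$, define
$$\mu_u=\sum_{v'\in V_R}x_{uv'},\qquad\ell_u=1-\mu_u,\qquad q_{uv}=\frac{\sum_{u'\in\gamma}x_{u'v}}{\sum_{u'\in\gamma}\ell_{u'}},\qquad h_u(t)=\frac{\mathrm e^{\mu_ut}}{\int_t^1\mathrm e^{\mu_uz}\,dz}.$$
Then $\ell_u\ge\delta$, $\sum_vq_{uv}\le1$ and $h_u(t)\le1/(1-t)$.

> **Algorithm 2: POOL$(\tau)$**
>
> **Offline Phase.** Put each unit $u$ in the pool independently with probability $\ell_u\int_s^1\mathrm e^{\mu_uz}dz$. A unit leaves the pool when it is matched or discarded.
>
> **Online Phase.** At time $t\ge s$, let
> $$Z_v=\frac1{r_v}\sum_{u\text{ in the pool}}q_{uv}h_u(t),\qquad\pi_v=\frac1{\max(1,Z_v)}.$$
> 1. At any time, an arrival $v\in V_R$ picks $u$ with probability $x_{uv}/r_v$ and takes it if it is free.
> 2. An arrival $v\in V_D$ is rejected before time $s$. At time $t\ge s$, it takes pool unit $u$ with probability $\pi_vq_{uv}h_u(t)/r_v$.
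> 3. From time $s$, each pool unit $u$ is discarded with label $v$ at rate $(1-\pi_v)q_{uv}h_u(t)$, and with a blank label at rate $(1-\sum_vq_{uv})h_u(t)$.

The pool probability is valid because $(1-\mu)\mathrm e^\mu\le1$.

**Theorem 3.** *For $\tau\in[0.9,1]$, POOL$(\tau)$ is $(1-\tau^2/2,\ 1-\mathrm e^{-\tau})$-competitive with error $\eta$ on $L$-split instances. In particular, POOL$(\tau^*)$ has ratio at least $\rho^*-\eta$.*

**Corollary 1.** *Let $f=\sum_vf_v$, where $f_v$ is a monotone submodular function of the units given to $v$, with $f_v(\emptyset)=0$. If every rate is at least $L$ or at most $1/L$, then ratio $\rho^*-\eta$ is achievable in polynomial time.*

## 6 Hardness Results

**Theorem 4.** *Fix $\epsilon>0$. For arbitrarily large $L$ and all sufficiently large $T$, the following instances exist. They are both $L$-large and $L$-split, all their rates are at most one, and $g$ is a weighted coverage function.*

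*(a) For each capacity $b$, there is an instance on which no online algorithm has ratio above $1-1/\mathrm e+\epsilon$.*

*(b) Let $\tau\in(0,1]$ and $H=\mathrm e^{-\tau}/\tau$. There is an instance of capacity one with $n$ units and $\mathrm{OPT}\le(1+H)n$. It has an offline matching $O$ with $\mathbb Eg(O)\ge(1-\epsilon)n$ and $\mathbb Ew(O)\ge(1-\epsilon)Hn$, while every online algorithm satisfies*
$$\mathbb Ef(M)\le\big[\,1-\mathrm e^{-\tau}+H(1-\tau^2/2)+\epsilon\,\big]\,n.$$

Taking $\tau=\tau^*$ shows that no algorithm for OSBM beats $\rho^*$. More generally, neither ratio in Theorem 3 can be raised while keeping the other. With unit capacities, keeping the optimal fraction $1-1/\mathrm e$ of the diversity costs exactly half of the relevance in both regimes.

Corollary 1 is also optimal among efficient algorithms.

**Theorem 5.** *Fix $L$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\rho^*+\epsilon$ on the instances of Corollary 1. This holds even if every $f_v$ is an explicit weighted coverage function.*

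## 7 Conclusion

With unit capacities, relevance and diversity compete for the time during which items remain free, and this keeps the ratio below $1-1/\mathrm e$. We determined the resulting ratio for split instances, and showed that a second copy of each item removes the loss when genres are large. Two gaps remain. Large instances of capacity one lie between $0.581$ and $\rho^*$. For unrestricted OSBM, the bounds proved here are $0.468$ and $\rho^*$.

## 8 Supplementary Materials

### 8.1 Proof of Lemma 1

Fix $O$ and let $x^*_e=\Pr[e\in O]$. Drawing $\Pi(z)$ independently of $O$ gives
$$\sum_ex^*_e\,\partial_eG(z)=\mathbb E\sum_{e\in O}g(e\mid\Pi(z))\ge\mathbb Eg(O)-G(z).\tag{1}$$

Start from $x^0=0$ and take $J$ steps, with $\lambda_j=(1-\tau/J)^{J-j-1}$. In step $j$, estimate each $\partial_eG(\tau x^j)$ to within $g(e)/J$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\epsilon$. Choose $y\in P$ to maximize the estimate of
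$$\sum_ey_e\big(\tau\lambda_j\,\partial_eG(\tau x^j)+\alpha w_e\big),$$
and set $x^{j+1}=x^j+y/J$. The output $x^J$ lies in $P$.

During a step, the Poisson sample changes with probability at most $|U|/J$. So $\partial_eG$ falls by at most $g(e)|U|/J$. Also, type $v$ arrives with probability at least $\min(1,r_v)/2$, which gives $\sum_ey_eg(e)\le2|E|\,\mathrm{OPT}$ for all $y\in P$.

Let $\Phi_j=(1-\tau/J)^{J-j}G(\tau x^j)+\alpha\,w\cdot x^j$. Comparing $y$ with $x^*$ and using (1),
$$\begin{aligned}\Phi_{j+1}-\Phi_j&=\lambda_j\Big[G(\tau x^{j+1})-G(\tau x^j)+\frac\tau JG(\tau x^j)\Big]+\frac{\alpha\,w\cdot y}J\\&\ge\frac{\tau\lambda_j\,\mathbb Eg(O)+\alpha\,\mathbb Ew(O)}J-\frac{2|E|(|U|+2)}{J^2}\mathrm{OPT}.\end{aligned}$$
Sum over $j$, noting that $\sum_j\tau\lambda_j/J=1-(1-\tau/J)^J\ge1-\mathrm e^{-\tau}$. Any $J\ge2|E|(|U|+2)/\epsilon$ proves the lemma. ∎

### 8.2 Proofs of Theorems 1 and 2

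By Lemmas 1 and 7, it suffices to bound the two terms of the objective in Poisson time. Put $\delta=L^{-1/3}$. We may assume $\delta\le1/2$, except in the case $t_0=1$, where $\delta$ plays no role. The proposals along the edges $e$ form independent Poisson processes of rates $x_e$.

**Lemma 2.** *In both theorems, $\mathbb Eg(M)\ge(1-3\delta)\,G(\tau x)$. If $t_0=1$, then $\mathbb Eg(M)\ge G(\tau x)$.*

*Proof.* Call a proposal *early* if it comes before $t_0$, and *late* otherwise. Early proposals occur only when $b=1$. Let $Y_u$ indicate that $u$ receives one. Given $Y_u=1$, the first one is along $(u,v)$ with probability $x_{uv}$, independently of everything else.

For $t\ge t_0$, let $R_t$ be the multiset of early matches and of all non-dummy late proposals before $t$. By Lemma 6,
$$\mathbb Eg(R_t)\ge G\big((1-\mathrm e^{-t_0}+t-t_0)\,x\big).\tag{2}$$
This settles the case $t_0=1$.

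Let $S_e(t)$ indicate that the shelf of $e$ has a free unit at time $t$. A late proposal along $e$ is served exactly when $S_e(t)=1$, and it then has the same effect on $g$ as $e$ does. Put $t_1=\max(t_0,1-\delta)$. Submodularity gives
$$\mathbb Eg(M)\ge\mathbb Eg(R_{t_0})+\int_{t_0}^{t_1}\sum_ex_e\,\mathbb E\big[S_e(t)\,g(e\mid R_t)\big]\,dt.$$

Consider the independent variables $Y_u$ together with the numbers of late proposals of each kind before $t$. The indicator $S_e(t)$ is a nonincreasing function of them. So is $g(e\mid R_t)$, after averaging over the identities of the early matches. By Harris's inequality, the expectation of the product is at least the product of the expectations.

A shelf with $N\ge L$ units receives $\mathrm{Poisson}(Nt)$ proposals by time $t$. For $t\le1-\delta$, Chebyshev's inequality gives $\Pr[S_e(t)=0]\le1/(L\delta^2)=\delta$. Hence $\mathbb Eg(M)\ge(1-\delta)\,\mathbb Eg(R_{t_1})$.

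By (2), the last expectation is at least $G((\tau-\delta)x)$. Since $\tau>1/2$, Lemma 5 shows that this is at least $(1-2\delta)G(\tau x)$. ∎

For relevance, note that the bundles of a shelf are exchangeable, since they receive proposals at the same total rate. If $a(t)$ is the expected fraction of nonempty bundles on the shelf of $e$, then proposals along $e$ earn at least $w_ex_e\int_0^1a(t)\,dt$.

*Capacity one.* We have $a(t)=\mathrm e^{-t}$ for $t\le t_0$. Each later proposal takes at most one unit, so $a(t)\ge\mathrm e^{-t_0}-(t-t_0)$ afterwards. Integrating gives $\alpha$ and proves Theorem 2.

*Capacity at least two.* Consider a shelf of $n\ge L$ bundles of size $k\in\{2,3\}$. At time $t$, let

- $N_0$ be the number of empty bundles;
- $N_1$ be the number of bundles with exactly one free unit;
- $K$ be the number of proposals to the shelf so far;
- $D$ be the number of bundles emptied in step 2.

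We have $kN_0+(k-1)N_1\le K$ and $D\le N_0$. So $D$ jumps at rate
$$kN_1\le c\,(K/k-D),\qquad c=k^2/(k-1).$$

Write $D=\Lambda+W_1$, where $\Lambda(t)=\int_0^tkN_1\,dz$, and write $K/k=nt+W_2$. Then $W_1$ and $W_2$ are martingales, with $\mathbb EW_1^2=\mathbb ED\le n$ and $\mathbb EW_2^2\le n$. The rate bound reads $\Lambda'\le c(nt-\Lambda)+c(W_2-W_1)$. Solving it gives
$$D(t)\le n\nu(t)+|W_1(t)|+\int_0^tc\,\mathrm e^{-c(t-z)}\big(|W_1(z)|+|W_2(z)|\big)\,dz,$$
where $\nu(t)=t-(1-\mathrm e^{-ct})/c$. The terms after $n\nu(t)$ have expectation at most $3\sqrt n$.

If some bundle still has at least two free units, step 3 has never emptied a bundle, so $N_0=D$. Otherwise there are exactly $n-N_0$ free units, so $N_0\le K-(k-1)n$. Since $\mathbb E|K-knt|\le2\sqrt n$,
$$1-a(t)\le\max\{\nu(t),\ 1-k(1-t)\}+5/\sqrt L.$$

The second entry of the maximum exceeds the first by at most $1/c-(k-1)(1-t)$. So the integral of the maximum over $[0,1]$ is at most
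$$\frac12-\frac1c+\frac1{c^2}+\frac1{2c^2(k-1)}.$$
This equals $11/32$ for $k=2$ and $55/162<11/32$ for $k=3$. Thus $\int_0^1a\ge21/32-5/\sqrt L$, which proves Theorem 1. ∎

### 8.3 Proof of Theorem 3

Say that a unit is *claimed* if it leaves the pool in step 2 or step 3. A claim in step 2 is *real*, and its label is the arriving type.

Whatever the state of the other units, a pool unit $u$ is claimed with label $v$ at total rate $q_{uv}h_u(t)$. A free unit goes to a relevance type at rate $\mu_u$. No transition involves two units. We can therefore generate the run in two stages.

1. Independently for each unit, draw its initial pool membership, a relevance time of rate $\mu_u$, and a label with probabilities $q_{uv}$. Also draw a claim time with density proportional to $\mathrm e^{\mu_ut}$ on $[s,1]$, which has hazard rate $h_u$. The unit is claimed if it starts in the pool and its claim time comes first.
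2. Declare each claim with label $v$ real with probability $\pi_v$, evaluated just before the claim.

The density of a claim of $u$ at time $t\in[s,1]$ is $\ell_u\mathrm e^{\mu_ut}\cdot\mathrm e^{-\mu_ut}=\ell_u$. That is,
$$h_u(t)\,\Pr[u\text{ is in the pool at }t]=\ell_u.\tag{3}$$
So $u$ is claimed with probability $\tau\ell_u$, at a uniform time in $[s,1]$.

**Lemma 3.** $\mathbb Ew(M)\ge(1-\tau^2/2)\,w\cdot x$.

*Proof.* Fix a unit and write $\mu=\mu_u$. It is free at time $t$ with probability
$$a(t)=\mathrm e^{-\mu t}\Big(1-(1-\mu)\int_s^{\max(s,t)}\mathrm e^{\mu z}dz\Big).$$
A relevance edge $e$ at this unit is matched with probability $x_e\int_0^1a$, and
$$\int_0^1a=\int_0^1\mathrm e^{-\mu t}dt-(1-\mu)\int_0^\tau(\tau-z)\,\mathrm e^{-\mu z}dz.$$
Use $\mathrm e^{-y}\ge1-y+y^2/2-y^3/6$ in the first integral and $\mathrm e^{-y}\le1-y+y^2/2$ in the second. This gives
$$\int_0^1a\ \ge\ 1-\frac{\tau^2}2+\mu\Big[\Big(\frac{\tau^2}2+\frac{\tau^3}6-\frac12\Big)+\Big(\frac16-\frac{\tau^3}6-\frac{\tau^4}{24}\Big)\mu-\frac{1-\tau^4}{24}\mu^2\Big].$$
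The bracket is concave in $\mu$. For $\tau\ge0.9$ it is at least $0.0265$ at $\mu=0$, and it equals $\tau^2/2-3/8\ge0.03$ at $\mu=1$. So it is positive on $[0,1]$. ∎

**Lemma 4.** $\mathbb Eg(M)\ge(1-4\delta)\,G(\tau x)$.

*Proof.* Let $A$ contain the edge $(u,v)$ whenever $u$ is claimed with label $v$. Order the units arbitrarily, and let $A_{<u}$ be the part of $A$ on units before $u$. By submodularity,
$$g(M)\ge\sum_{(u,v)\in A}\mathbf 1[\text{the claim is real}]\;g\big((u,v)\mid A_{<u}\big).\tag{4}$$
Condition on $u$ being claimed at time $t$ with label $v$. This does not affect the first-stage variables of the other units.

*The correlation is favorable.* For $j\ne u$, let $Y_j$ indicate that $j$ is ever claimed, and let $I_j$ indicate that $j$ is in the pool at time $t$. A pool unit is claimed unless a relevance type takes it first. Hence
$$\Pr[Y_j=1\mid I_j=1]\ge\mathrm e^{-\mu_j}\ge\tau(1-\mu_j)=\Pr[Y_j=1].$$
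It follows that $\Pr[I_j=1\mid Y_j]$ is nondecreasing in $Y_j$. The pairs $(I_j,Y_j)$ are independent and $\pi_v$ is nonincreasing in $I$, so $\mathbb E[\pi_v\mid Y]$ is nonincreasing in $Y$.

Given $Y$, the marginal value $\Delta=g((u,v)\mid A_{<u})$ depends only on the labels. It is therefore conditionally independent of $\pi_v$. By submodularity, $\mathbb E[\Delta\mid Y]$ is nonincreasing in $Y$. Harris's inequality now gives
$$\mathbb E[\pi_v\Delta]\ge\mathbb E[\pi_v]\,\mathbb E[\Delta].$$

*Most claims are real.* We first check that $q_{jv}/r_v\le\delta^2$ for all $j$. If $r_v\ge L$, this follows from $q_{jv}\le1$. If the genre of $j$ has at least $L$ units, then $q_{jv}\le r_v/(\delta L)=r_v\delta^2$. So every term of $Z_v$ is at most $\kappa=\delta^2/(1-t)$.

Let $Z'$ be the sum of the terms with $j\ne u$. These terms are independent, and (3) gives
$$\mathbb EZ'\le\frac1{r_v}\sum_jq_{jv}\ell_j=\frac1{r_v}\sum_jx_{jv}\le1,\qquad\operatorname{Var}Z'\le\kappa.$$
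Hence $\mathbb E\max(1,Z_v)\le1+\kappa+\sqrt\kappa/2$. By Jensen's inequality,
$$1-\mathbb E\pi_v\le\min\{1,\ \kappa+\sqrt\kappa/2\}\le\frac{3\delta}{2\sqrt{1-t}}.$$
The average of this bound over $t\in[s,1]$ is $3\delta/\sqrt\tau\le4\delta$.

Since $\mathbb E\Delta$ does not depend on $t$, inequality (4) gives $\mathbb Eg(M)\ge(1-4\delta)\,\mathbb Eg(A)$. The units contribute to $A$ independently. The expected number of claims in genre $\gamma$ with label $v$ is $\tau\sum_{u\in\gamma}x_{uv}$. Lemma 6 therefore gives $\mathbb Eg(A)\ge G(\tau x)$. ∎

Scaling $x$ on $V_R$ reduced $w\cdot x$ by the factor $1-\delta$ and left $G$ unchanged. Lemmas 1, 3, 4 and 7 now prove Theorem 3. ∎

*Proof of Corollary 1.* Use singleton genres. For each type of rate at most $1/L$, replace $f_v$ by the weights $w_{uv}=f_v(\{u\})$. This gives an $L$-split instance with an optimum at least as large. Run POOL$(\tau^*)$ on it.

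The true value falls short of the new value by at most the weight of matches to relevance types that have arrived before. That weight has expectation at most $w\cdot x/L$. By Lemma 3, this is at most $2\,\mathbb Ew(M)/L$. ∎

### 8.4 Proofs of Theorems 4 and 5

Both constructions have $n$ units and diversity types of total rate $n$. Let $\theta n$ be the expected number of diversity matches made by an online algorithm, so that $\theta\le1$.

**The relevance types.** Except in Theorem 4(a), give each unit its own type of small rate $\delta$. This type has weight $H/\delta$ on that unit and weight zero on the rest of its genre. Offline, serving these types earns at least $(1-\delta)Hn$ and uses at most $\delta n$ units in expectation.

Online, the last $j$ rounds contain at most $jn/T$ diversity matches in expectation. So at least $n(\theta-j/T)^+$ units are gone, in expectation, before those rounds begin. Averaging over $j=1,\dots,T$,
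$$\mathbb Ew(M)\le Hn\,(1-\theta^2/2+1/T).\tag{5}$$
For $H=\mathrm e^{-\tau}/\tau$, the concave function
$$\theta\mapsto1-\mathrm e^{-\theta}+H(1-\theta^2/2)\tag{6}$$
has its maximum at $\theta=\tau$.

It remains to build diversity types that are worth nearly $n$ offline, but at most about $(1-\mathrm e^{-\theta})n$ online. We will use the bound
$$\mathrm e^{-j/m}-(1-1/m)^j\le\frac{j\,\mathrm e^{-(j-1)/m}}{2m^2}\le\frac1m.\tag{7}$$

**Proof of Theorem 4.** Choose $m$ large, and put $p=m^{-3}$ and $\delta=1/m$. Next choose $C$ large, and then a large multiple $L$ of $m$. There are $C$ genres of $L$ items each, so $n=bCL$.

The diversity types form $n/m$ groups, each of total rate $m$. A type in a group is a partial map $\varphi$ from the genres to $[m]$. An arrival draws its map as follows: each genre is in the domain independently with probability $p$, and then receives a uniform value. The type is adjacent to the genres in its domain. For large $C$, every type has rate at most one.

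Each group has its own universe $[m]^C$, with total weight $m$ spread evenly. Matching $\varphi$ to genre $c$ covers $\{z:z_c=\varphi(c)\}$, a set of weight one. Let $g$ be the total weight covered. Then $g\le n$, so $\mathrm{OPT}\le(1+H)n$ in part (b).

*Offline.* In each group, keep the first $m$ arrivals, or all of them if there are fewer. The expected number kept is at least $m-\sqrt m$. Call a genre *good* for the group if all kept maps are defined on it and take distinct values there.

Given the number of arrivals, the genres are good independently, each with probability at least $p^mm!/m^m$. For large $C$, a good genre exists with probability at least $1-1/m$. Send the group to a uniformly random good genre. Each of its arrivals that is matched there adds exactly one to $g$.

Given the group sizes, these choices are independent and symmetric among the genres. The demand on a genre thus has mean at most $bL$ and variance at most $mbL$. Its expected overflow is at most $\sqrt{mbL}$. After the relevance types are served,
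$$\mathbb Eg(O)\ge n\big(1-m^{-1/2}-1/m-\sqrt{m/L}-\delta\big).$$

*Online.* A new arrival is adjacent to any given genre with probability $p$, independently of the past. Take a union bound over pairs of rounds. With probability at least $1-pm^2$, no arrival of a given group is adjacent to a genre that the group has already used.

In that case the group's $J$ matches lie in distinct genres, and they cover weight exactly $m(1-(1-1/m)^J)$. Apply (7), and then Jensen's inequality over the groups and the randomness:
$$\mathbb Eg(M)\le n\,(1-\mathrm e^{-\theta}+2/m).$$
Without relevance types, this proves (a), since $\theta\le1$. Together with (5) and (6), it proves (b). ∎

**Proof of Theorem 5.** We use Feige's theorem as stated by Kapralov, Post and Vondrák (2013, Section 2). Fix $c_0,\zeta>0$. Given $m$ and a family of equal-sized sets, it is NP-hard to distinguish the following cases.

- **Yes:** some $m$ disjoint sets cover the universe.
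- **No:** any $j\le c_0m$ sets cover at most a fraction $1-(1-1/m)^j+\zeta$ of it.

Take $c_0=\ln(1/\zeta)$. We may assume that $m$ exceeds any fixed constant, since otherwise exhaustive search decides the instance.

We use the cyclic shift from the same paper. Index the sets as $S_a$ with $a\in\mathbb Z_d$. Create $n=md$ units $(j,a)\in[m]\times\mathbb Z_d$, each its own genre, and $d$ users $i\in\mathbb Z_d$ of rate $m$. User $i$ sees unit $(j,a)$ as the set $S_{a+i}$. Its value is $m$ times the fraction of the universe covered. Add the relevance types with $\tau=\tau^*$ and $\delta\le1/L$, and let $T=2n$.

In the Yes case, let $S_{a_1},\dots,S_{a_m}$ be the cover. Reserve the units $(j,a_j-i)$ for user $i$. These reservations are disjoint, and each reserved unit adds one to its user's value. Hence
$$\mathrm{OPT}\ge n(1-m^{-1/2}-\delta)+(1-\delta)Hn.$$

In the No case, (7) and the choice of $c_0$ show that any $j$ units are worth at most $m(1-\mathrm e^{-j/m}+\zeta+1/m)$ to a user. By Jensen's inequality, (5) and (6), every online algorithm earns at most
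$$\big[\rho^*(1+H)+\zeta+1/m+H/T\big]\,n.$$

For small $\zeta$ and $\delta$ and large $m$, a $(\rho^*+\epsilon)$-competitive algorithm has expected values that differ by $\Omega(\epsilon n)$ between the two cases. All values are at most $(1+H/\delta)n$, so repeated simulation distinguishes the cases in randomized polynomial time. ∎

### 8.5 Technical Lemmas

**Lemma 5.** *Let $B$ be a random part of a multiset $A$ that contains each element with probability at least $\theta$. Then $\mathbb Eg(B)\ge\theta\,g(A)$, and the same holds for $f$.*

*Proof.* Order $A$. Submodularity gives $g(B)\ge\sum_{e\in B}g(e\mid A_{<e})$. Take expectations. ∎

**Lemma 6.** *Let $A_1,\dots,A_n$ be independent, each either empty or a single edge, and let $y_e=\sum_i\Pr[A_i=e]$. For every multiset $B$ independent of them,*
$$\mathbb E\,g\Big(B+\sum_iA_i\Big)\ge\mathbb E\,g\big(B+\Pi(y)\big).$$

*Proof.* Let $y^i_e=\Pr[A_i=e]$. For every fixed multiset $R$, submodularity gives
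$$\mathbb Eg(R+A_i)=g(R)+\sum_ey^i_e\,g(e\mid R)\ge\mathbb Eg(R+\Pi(y^i)).$$
Replace the $A_i$ by independent samples $\Pi(y^i)$, one at a time. ∎

**Lemma 7.** *An algorithm in Poisson time can be run on $T$ rounds with a loss of at most $\mathrm{OPT}/\sqrt T$.*

*Proof.* Draw $N\sim\mathrm{Poisson}(T)$ uniform time stamps in $[0,1]$. If $N\le T$, give them in order to the first $N$ rounds. Otherwise, give a uniformly random $T$ of them to the real rounds, and simulate independent rounds at the others. Discard the units matched in simulated rounds. The algorithm sees exactly Poisson arrivals.

Suppose $N>T$. By Lemma 5, the real matches keep at least a fraction $T/N$ of the value in expectation. The same lemma shows that the expected optimum on $N$ rounds is at most $(N/T)\,\mathrm{OPT}$. The total loss is therefore at most $\mathrm{OPT}\cdot\mathbb E(N-T)^+/T\le\mathrm{OPT}/\sqrt T$. ∎
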